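# Rival Control for Coalitions: Deciding Who Is Favored to Win a Majority Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Barr, Hartman, Aumann and Kraus studied a chair who adds or deletes parties so that a coalition reaches a target share of a parliament. Under plurality with symmetric single-peaked preferences, their problem is solvable in polynomial time. This paper keeps that rule and those preferences, and gives the opposition a chair too. The two chairs act simultaneously and may randomize.

We prove that deciding whether the coalition wins a majority with probability at least 1/2 under optimal play is EXP-complete. This holds for adding and for deleting parties, even when voters are listed individually. If the input has length $L$ and the coalition forms at most $q$ intervals, the deterministic complexity is $L^{\Theta(q)}$. The lower bound uses no unproved assumption.

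Optimal play can require exponentially many different actions, and estimating the winning probability to inverse-polynomial error is NP-hard. In contrast, if the chairs care about expected seat share, optimal strategies can be computed in polynomial time.

## 1 Introduction

Election control asks whether an organizer, the *chair*, can obtain a desired outcome by changing who takes part [3]. Barr et al. [1] brought this question to parliamentary elections, where the goal is a seat share for a whole coalition. When voters rank parties by distance on a left–right axis, they solve the coalition problem by dynamic programming.

A bloc rarely holds this power alone. While one camp decides which of its parties to field, the other camp is deciding too, and both want a majority. This is a zero-sum game, and the basic question is which camp it favors.

One might expect the game to be easy on a line. The race consists of local contests between neighboring parties, and their votes are simply added. We show that comparing this one sum with half of the electorate is enough to simulate any exponential-time computation.

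**Contributions.** Table 1 lists the results. Hardness of control is usually conditional on a conjecture such as P ≠ NP. Our main lower bounds are unconditional, and we know of no earlier unconditional superpolynomial lower bound for a control problem.

| Task | Adding parties | Deleting parties |
|---|---|---|
| One chair, coalition objective | P [1] | P [1] |
| Two chairs, expected share | P (T13) | P (T15) |
| Two chairs, is the winning probability at least 1/2? | EXP-complete (T8) | EXP-complete (T15) |
| The same, with at most $q$ coalition-intervals | $L^{\Theta(q)}$ (T9, T12) | $L^{\Theta(q)}$ (T15) |
| Winning probability to error $2^{-L}$ | EXP-hard (T11) | EXP-hard (T15) |
| Winning probability to error $L^{-\gamma}$, for fixed $\gamma>0$ | NP-hard (T11) | NP-hard (T15) |

*Table 1: Results for plurality with symmetric single-peaked preferences. Lower bounds are for the extensive representation, and errors are additive.*

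The key step is Lemma 1. It builds independent local contests whose total is equally likely to favor either side, except when all the contests cancel exactly. Cancellation forces every contest to have run its own part of the same global test. The coalition's advantage is then a signed count of the tests passed, and such counts can express a computation.

The hard instances are very close races. Estimating the winning probability to constant error remains open.

**Organization.** Section 2 defines the games, and Section 3 develops the tools. Sections 4 and 5 treat adding and deleting parties. Section 6 lists open questions.

### 1.1 Related Work

**Control and Single-Peaked Preferences.** Faliszewski et al. [4] showed that single-peakedness removes the hardness of many control problems. The closest work to ours is [1], which has a single chair. Its sequel [2] adds electoral thresholds, bribery and voter control, again for a single agent.

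**Competing Agents.** Control against manipulators leads to problems in the polynomial hierarchy [5]. In the one-round discrete Voronoi game, two players place points one after the other. That game is polynomial on a line and $\Sigma_2^p$-hard in the plane [6].

Simultaneous games with additive payoffs, including Colonel Blotto, can often be solved by linear programming over marginals [7, 8]. Theorem 13 applies that method. Behnezhad et al. [9] study Blotto players who instead want to reach a target with given probability.

**Succinct Games.** Finding the value of a zero-sum game whose payoffs are computed by an arbitrary circuit is EXP-complete [10]. Estimating it to inverse-polynomial error is possible within the polynomial hierarchy [11], so an unconditional superpolynomial bound at that accuracy would separate P from NP. Our games have no circuit to inspect the two actions. They have only a sum and one comparison.

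Several ingredients of the proofs are classical:

- alternation [12] and public-coin verification in polynomial space [13];
- encoding computations by linear inequalities [14];
- Behrend's use of squares to force equality [15];
- jointly controlled lotteries [16];
- deriving exponent lower bounds for games from the time hierarchy theorem [17].

## 2 Model and Definitions

The election model is that of [1]. There is a set $P$ of $m$ parties, a coalition $C\subseteq P$, and $n$ voters. The parties in $P\setminus C$ form the opposition. Given a set $R$ of running parties, each voter votes for her favorite party in $R$, and seats are proportional to votes. The coalition *wins* if it receives at least $\varphi n$ votes, where $\varphi$ is a given target. All our lower bounds use $\varphi=1/2$.

There are two chairs, with budgets $k_C$ and $k_O$. The coalition's chair chooses a set $A$ with $|A|\le k_C$. Simultaneously, the opposition's chair chooses a set $B$ with $|B|\le k_O$. These sets are their *actions*.

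**Rival Control by Adding Parties (RC-A).** A set $S\subseteq P$ of spoilers is given, and all other parties are permanent. Here $A\subseteq S\cap C$, $B\subseteq S\setminus C$, and $R=(P\setminus S)\cup A\cup B$.

**Rival Control by Deleting Parties (RC-D).** Here $A\subseteq P\setminus C$, $B\subseteq C$, and $R=P\setminus(A\cup B)$.

A *strategy* is a probability distribution over actions. The *value* is the largest winning probability that the coalition's chair can guarantee. By the minimax theorem, it is the coalition's winning probability in every equilibrium.

> **Question:** Is the value at least 1/2?

For $k_O=0$ these are the problems CC-ACP and CC-DOP of [1].

### 2.1 Symmetric Single-Peaked Preferences

Preferences are symmetric single-peaked (SSP) throughout. Parties and voters have rational positions on a line, and each voter ranks the parties by distance, without ties. Positions can always be rescaled to $[0,1]$.

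A *coalition-interval* is a maximal run of consecutive parties of $P$ that belong to $C$. Opposition-intervals are defined likewise. We write $q\ge1$ for the number of coalition-intervals.

**Problem Size.** The input length is $L$. The *extensive* representation lists voters individually, and the *compact* one gives multiplicities in binary. Our algorithms work for both. Our lower bounds use the extensive representation, so they do not depend on large numbers.

## 3 Technical Lemmas

### 3.1 Score Games and Box Games

In both of the following games, the row player chooses $x\in X_0\times\dots\times X_r$ and the column player chooses $y\in Y_0\times\dots\times Y_r$. Here $r\ge1$, and the finite sets $X_i,Y_i$ are listed explicitly. The row player maximizes.

**Definition 1 (Score Game).** For each $i$, chance independently draws a uniform element $\omega_i$ of a finite set $\Omega_i$. Table $i$ then gives an integer score $g_i(x_i,y_i,\omega_i)$. The total score is always odd, and the row player wins if it is positive. The *size* of the game is the number of table entries plus the largest absolute score.

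**Definition 2 (Box Game).** There are $J\ge1$ *boxes*. Box $j$ consists of a sign $w_j\in\{-1,1\}$ and relations $E_{ij}\subseteq X_i\times Y_i$. The payoff is
$$M(x,y)=\sum_{j=1}^J w_j\prod_{i=0}^r \mathbf 1[(x_i,y_i)\in E_{ij}].$$

A box tests all coordinates together, whereas the tables of a score game share no information. Even so, score games simulate box games exactly.

**Lemma 1.** *From a box game one can construct, in polynomial time, a score game of polynomial size with the same actions, such that for all $x,y$,*
$$\Pr[\text{row wins}]=\frac12+\frac{M(x,y)}{(2J)^{r+1}}.$$

*Proof.* Put $Q=2rJ^2+1$, and give box $j$ the code $c_j=Q^2+Qj+j^2$. At table $i$, chance draws a sign $\sigma_i$ and an index $j_i\in\{1,\dots,J\}$. Let $\chi_i=\mathbf 1[(x_i,y_i)\in E_{i,j_i}]$.

Each table $i\ge1$ scores $2\sigma_i\chi_i c_{j_i}$. Table 0 scores $2\sigma_0rc_{j_0}+\theta$, where $\theta=w_{j_0}$ if $\chi_0=1$, and $\theta=\sigma_0$ otherwise. The total is $2Z+\theta$, where
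$$Z=\sigma_0rc_{j_0}+\sum_{i=1}^r\sigma_i\chi_ic_{j_i}.$$

We first determine when $Z=0$. Write $Z=Q^2Z_0+QZ_1+Z_2$, with
$$Z_e=\sigma_0rj_0^e+\sum_{i=1}^r\sigma_i\chi_ij_i^e\qquad(e=0,1,2).$$
Each $|Z_e|$ is less than $Q$. So $Z=0$ forces $Z_2=0$, then $Z_1=0$, and then $Z_0=0$.

The equation $Z_0=0$ says that $\chi_i=1$ and $\sigma_i=-\sigma_0$ for every $i\ge1$. The other two equations then become $\sum_{i\ge1} j_i=rj_0$ and $\sum_{i\ge1} j_i^2=rj_0^2$. Together they give $\sum_{i\ge1}(j_i-j_0)^2=0$. Hence
$$Z=0\iff \chi_i=1,\ \ \sigma_i=-\sigma_0,\ \ j_i=j_0\quad\text{for all } i\ge1.\tag{1}$$

Now compute the expected sign of the total. Reversing all the $\sigma_i$ negates $Z$, so the outcomes with $Z\ne0$ contribute zero. The outcomes with $Z=0$ and $\chi_0=0$ have total $\sigma_0$, so they also contribute zero. By (1), the remaining outcomes contribute
$$\sum_{j=1}^J\frac{w_j}{J(2J)^r}\prod_{i=0}^r\mathbf 1[(x_i,y_i)\in E_{ij}]=\frac{2M(x,y)}{(2J)^{r+1}}.$$
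The winning probability is $1/2$ plus half the expected sign. ∎

### 3.2 Computations as Box Games

Fix a Turing machine with a read-only input of length $\nu$ and one binary work tape, divided into $r$ blocks of $\beta$ cells. A *configuration* is any combination of a state, head positions and work-tape contents. Every configuration $u$ has two successors $u^0,u^1$, possibly equal. Halting configurations are their own successors, and a head that would leave its tape stays put. The initial configuration is $u_{\rm in}$.

A *local system* is a system of homogeneous linear inequalities in variables $\xi(u)$, one variable per configuration. Each $u$ contributes a constant number of inequalities. They involve only $u$, $u^0$, $u^1$ and at most two fixed configurations. Their coefficients lie in $\{-2,\dots,2\}$ and depend only on the state of $u$. A *solution* is a probability distribution $\xi$ that satisfies all the inequalities.

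Write each inequality as "a linear form is at least 0." The *game of the system* has configurations as rows and these forms as columns. Its value is nonnegative exactly when the system has a solution.

**Lemma 2.** *The game of a local system is a box game with coordinates $0,\dots,r$. It can be constructed in time polynomial in $\nu$, $r$ and $2^\beta$. The degree of the polynomial does not depend on the machine.*

*Proof.* Coordinate 0 holds the state and the head positions, and coordinate $i\ge1$ holds block $i$. A column is a configuration $u$ together with the number of one of its inequalities, which is also stored in coordinate 0. We repeat inequalities so that every configuration has equally many.

For a row $x$, the conditions "$x=u$" and "$x$ is a given fixed configuration" are single boxes.

The condition $x=u^e$ is a disjoint union of $4r\beta$ boxes. There is one for each position of the work head, bit read and bit written. In such a box, coordinate 0 checks the head position and the transition. The block under the head checks the two bits and the equality of its other cells. Every other block checks equality.

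Restricting a box to one state and one inequality number affects only coordinate 0. The payoff is therefore a signed sum of $O(r\beta)$ boxes. ∎

**Lemma 3.** *Suppose the machine is alternating and halts on every path from $u_{\rm in}$. Then the following local system has a solution if and only if the machine accepts:*
$$
\begin{aligned}
\xi(u_{\rm in})&\ge\xi(u)&&\text{for all }u,\\
\xi(u^0)+\xi(u^1)&\ge\xi(u)&&\text{for existential }u,\\
\xi(u^0)\ge\xi(u),\quad\xi(u^1)&\ge\xi(u)&&\text{for universal }u,\\
0&\ge\xi(u)&&\text{for rejecting }u.
\end{aligned}\tag{2}
$$
*Moreover, with a time bound as in Lemma 2, one can construct a box game with coordinates $0,\dots,r$ whose value is positive if the machine accepts and negative otherwise.*

*Proof.* Suppose the machine accepts. The uniform distribution on the reachable configurations from which it accepts is then a solution.

Conversely, the support of a solution contains $u_{\rm in}$ and no rejecting configuration. It contains a successor of each of its existential members, and both successors of each of its universal members. Since all paths halt, the machine accepts.

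Let $M$ be the game of (2). Let $M'$ be the same game for the complementary machine, which exchanges existential with universal states and accepting with rejecting states. Exactly one of $M$ and $M'$ has nonnegative value.

Consider the game with rows $(x,y')$, columns $(y,x')$ and payoff $M(x,y)-M'(x',y')$. Pairing corresponding coordinates makes it a box game. Its value is $\operatorname{val}(M)-\operatorname{val}(M')$, which has the required sign. ∎

The value in Lemma 3 may be doubly exponentially close to zero. To obtain a larger margin we use a theorem of Fortnow and Lund [13]: *every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time.* Members are accepted with probability at least $2/3$ for some prover, and nonmembers with probability at most $1/3$ for every prover.

**Lemma 4.** *For every language in EXP, there is a polynomial-time map from inputs of length $\nu$ to box games with the following property. The value is nonnegative for nonmembers, and at most $-2^{-\operatorname{poly}(\nu)}$ for members.*

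*Proof.* View the verifier as a machine with *prover* states, in which the prover selects the successor, and *coin* states. It halts within $T=2^{\operatorname{poly}(\nu)}$ steps and has $W=2^{\operatorname{poly}(\nu)}$ configurations. We may assume that it accepts only in one halting configuration $u_*$. Apply Lemma 2 with $\beta=1$ to the system
$$
\begin{aligned}
&\xi(u_*)\ge\xi(u),\quad \xi(u_*)\ge2\xi(u_{\rm in})&&\text{for all }u,\\
&\xi(u)\ge\xi(u^0),\quad \xi(u)\ge\xi(u^1)&&\text{for prover configurations }u,\\
&2\xi(u)\ge\xi(u^0)+\xi(u^1)&&\text{for coin configurations }u.
\end{aligned}
$$
Let $p(u)$ be the largest probability with which a prover can reach $u_*$ from $u$. Since the coins are public, $p$ is the maximum over the successors at prover configurations, and their average at coin configurations.

For a nonmember, $p(u_{\rm in})\le1/3$. The distribution proportional to $p$ is then a solution.

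For a member, suppose a distribution $\xi$ violates each inequality by at most $\varepsilon\ge0$. If all runs from $u$ halt within $t$ steps, induction on $t$ gives $\xi(u)\ge p(u)\xi(u_*)-t\varepsilon$. Therefore
$$\xi(u_*)+\varepsilon\ \ge\ 2\xi(u_{\rm in})\ \ge\ \tfrac43\xi(u_*)-2T\varepsilon,$$
and so $\xi(u_*)\le(6T+3)\varepsilon$. Also $1/W\le\max_u\xi(u)\le\xi(u_*)+\varepsilon$. Hence $\varepsilon\ge1/(W(6T+4))$. ∎

### 3.3 Inverse-Polynomial Margins

Lemma 1 scales payoffs by an exponentially small factor because all tables must cancel. Tests on only two coordinates can be run with a polynomial loss.

**Lemma 5.** *Given a graph with $\nu$ vertices and $\mu\ge1$ edges, one can construct in polynomial time a score game of polynomial size and a rational $\eta\ge1/\operatorname{poly}(\nu)$ with the following property. If the maximum cut has $z$ edges, the value lies in $[\frac12+\eta z,\ \frac12+\eta(z+\frac14)]$.*

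*Proof.* The row player chooses a side $x_i\in\{0,1\}$ for each vertex $i\in\{1,\dots,\nu\}$. All other action sets are singletons.

Put $\delta=1/(8\nu^5)$ and $Q=16\nu^2+1$. For a vertex $i$ and a side $s$, let $c(i,s)=Q^2+Qj+j^2$, where $j=2i-1+s$.

Table 0 draws a sign $\sigma_0$ and an ordered pair $(u,v)$ of adjacent vertices. It scores $1+2\sigma_0(c(u,0)+c(v,1))$. Table $i\ge1$ *fires* with probability $\delta$, and then scores $2\sigma_ic(i,x_i)$ for a random sign $\sigma_i$. Otherwise it scores 0.

The total is $2Z+1$, where $Z$ is symmetric about zero. So the row player wins with probability $\frac12+\frac12\Pr[Z=0]$.

Suppose at most two tables fire, and separate the powers of $Q$ as in Lemma 1. A pair of numbers is determined by its sum and its sum of squares. Thus $Z=0$ exactly when tables $u$ and $v$ both fire with sign $-\sigma_0$, and $(x_u,x_v)=(0,1)$.

Each cut edge has one such orientation. It therefore adds
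$$\eta=\frac{\delta^2(1-\delta)^{\nu-2}}{16\mu}\ \ge\ \frac{\delta^2}{16\nu^2}$$
to the winning probability. The outcomes in which three or more tables fire add between 0 and $(\nu\delta)^3/12\le\eta/4$. ∎

### 3.4 From Score Games to Elections

An election has no chance moves, so we let the chairs supply them. Identify $\Omega_i$ with a cyclic group. At table $i$ each player now also chooses a *share* in $\Omega_i$, and $\omega_i$ is the sum of the two shares.

This gives deterministic tables $\bar g_i(a,b)$. By repeating actions, we may assume that $a,b\in\{0,\dots,d-1\}$ for a common $d\ge2$. Let $G\ge1$ bound all absolute scores, and put $K=(r+2)G$. Then
$$K\ge2G\qquad\text{and}\qquad\Big|\sum_{i=0}^r\bar g_i(a_i,b_i)\Big|<K.\tag{3}$$

An election *realizes* the score game if each chair has a set of *regular* actions with the following properties.

1. Each regular action is labeled by a vector in $\{0,\dots,d-1\}^{r+1}$, and each chair has an action for every vector.
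2. For regular actions labeled $a$ and $b$, the coalition wins exactly when $\sum_i\bar g_i(a_i,b_i)>0$.
3. A regular action of either chair beats every irregular action of the other.

**Lemma 6.** *An election that realizes a score game has the same value. If the coalition's chair guarantees some winning probability using $s$ actions, then the row player guarantees it using at most $s$ actions.*

*Proof.* If one player picks her shares uniformly and independently, the draws $\omega_i$ are uniform and independent, whatever shares the other player picks.

Let the coalition's chair play an optimal row strategy with uniform shares. She wins with at least the value of the score game against a regular action, and with certainty against an irregular one.

Conversely, take any strategy of the coalition's chair. Map each regular action to its row $x$, and each irregular action to an arbitrary row. Against a column $y$, the resulting row strategy does at least as well as the original strategy does against $y$ played with uniform shares. This proves the reverse inequality and the claim about $s$. ∎

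## 4 Control by Adding Parties

Lemma 7 places an arbitrary score game on the line. Theorems 8–11 derive the lower bounds, and Theorems 12 and 13 give the algorithms.

### 4.1 Technical Proofs for SSP

**Lemma 7.** *Every score game is realized by an RC-A instance with $\varphi=1/2$ and $q=2(r+1)$. Its extensive representation can be constructed in time polynomial in the size of the game.*

*Proof.* **Parties.** Put $U=4d^2$. Table $i$ gets its own segment of the line, with coordinates measured from $4Ui$. The segment contains:

- a permanent opposition party at $0$;
- coalition spoilers at $U+a$, for $0\le a<d$;
- opposition spoilers at $2U+db$, for $0\le b<d$;
- a permanent coalition party at $3U$.

Both budgets are $r+1$. An action is regular if it adds exactly one spoiler in each segment. Its label lists the indices of these spoilers.

**Voters.** Define $f_i(a+db)=\bar g_i(a,b)$. Segment $i$ contains three groups of *light* voters.

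| Range | Position | Number of voters |
|---|---|---|
| $1\le e<d$ | $(U+e)/2-1/4$ | $K$ |
| $1\le e<d^2$ | $(3U+e)/2-1/4$ | $K+f_i(e)-f_i(e-1)$ |
| $1\le e<d$ | $(5U+de)/2-1/4$ | $Kd$ |

These numbers are nonnegative by (3). Let $\Lambda$ be the total number of light voters in all segments. Each segment also contains two *heavy blocs* of $\Lambda+K$ voters, at $U-1/4$ and $2U-1/4$.

Parties lie at integers and voters at odd multiples of $1/4$, so preferences are strict. The permanent parties ensure that all these voters vote within their own segment.

**Regular actions.** Suppose spoilers $a$ and $b$ run in segment $i$. Each camp gets one heavy bloc. The coalition gets the voters of the first group with $e>a$, of the second group with $e\le a+db$, and of the third group with $e>b$. Their number is
$$
\begin{aligned}
&K(d-1-a)+\big[K(a+db)+\bar g_i(a,b)-\bar g_i(0,0)\big]+Kd(d-1-b)\\
&\qquad=K(d^2-1)-\bar g_i(0,0)+\bar g_i(a,b).
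\end{aligned}
$$
So the coalition receives $\Theta+\sum_i\bar g_i(a_i,b_i)$ votes in total, for an integer $\Theta$ that does not depend on the actions.

**Balancing.** A voter to the left of all parties always votes for the opposition. A voter to the right of all parties always votes for the coalition. Let $n_0$ be the number of voters so far. If $2\Theta\ge n_0$, add $2\Theta-n_0$ sure opposition voters. Otherwise add $n_0-2\Theta$ sure coalition voters. Place them at odd multiples of $1/4$.

Under regular actions the coalition now receives $n/2+\sum_i\bar g_i(a_i,b_i)$ votes. The sum is odd, so property 2 holds.

**Irregular actions.** Since the budget is $r+1$, an irregular action leaves some segment without a spoiler. Against a regular action, the irregular camp loses both heavy blocs in that segment. It gets at most one heavy bloc in every other segment.

Compared with regular play, this camp loses at least $\Lambda+K$ heavy voters and gains at most $\Lambda$ light voters. By (3), it ends with fewer than $n/2$ votes. This proves property 3. ∎

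Adding equally many sure voters to both camps changes no outcome. We can therefore pad these instances to any larger polynomial length.

### 4.2 Lower Bounds

In this subsection $\varphi=1/2$ and the representation is extensive.

**Theorem 8.** *For SSP preferences, RC-A is EXP-complete. Hardness holds on instances whose value differs from $1/2$. In particular, for some $c>0$, no deterministic algorithm solves RC-A in time $O(2^{L^c})$.*

*Proof.* Membership follows from Theorem 12 below.

Every language in EXP is decided by an alternating machine that uses polynomial space and halts on all paths [12]. Apply Lemma 3 with $\beta=1$, followed by Lemmas 1, 7 and 6. In polynomial time, this produces an election whose value exceeds $1/2$ for members and is below $1/2$ for nonmembers.

For the last claim, reduce from a language in EXP that cannot be decided in time $O(2^\nu)$. The time hierarchy theorem provides one. ∎

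**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large $q$. No deterministic Turing machine solves RC-A on SSP instances with at most $q$ coalition-intervals in time $O(L^{cq})$.*

*Proof.* Fix an integer $\kappa\ge1$. By the time hierarchy theorem, some language can be decided in time $O(\nu^{\kappa+1})$ but not in time $O(\nu^\kappa)$. A one-tape machine decides it in time $O(\nu^{2\kappa+2})$.

The standard alternating simulation [12] verifies claims of the form "cell $p$ holds symbol $s$ at time $t$." It guesses the three relevant symbols at time $t-1$, and universally selects one of them to verify. It stores $t$ and $p$ in binary and keeps the symbols in its finite control. On long inputs it therefore needs at most $c_1\kappa\lceil\log_2\nu\rceil$ binary cells, where $c_1$ is an absolute integer constant.

Apply Lemmas 3, 1, 7 and 6 with $\beta=\lceil\log_2\nu\rceil$ and $r=c_1\kappa$. The resulting election has $2(c_1\kappa+1)$ coalition-intervals. It is constructed in time $O(\nu^{c_2})$, where $c_2$ is absolute. Only the hidden factor depends on $\kappa$.

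Given $q$, take the largest $\kappa$ with $2(c_1\kappa+1)\le q$. Then $\kappa=\Omega(q)$, and $\kappa\ge c_2$ when $q$ is large. An algorithm running in time $O(L^{\kappa/c_2})$ would decide the language in time $O(\nu^\kappa)$, a contradiction. ∎

**Theorem 10.** *For some $c>0$, there are infinitely many SSP instances of RC-A with the following property. The coalition's chair can guarantee winning probability $1/2$, but every strategy that does so uses at least $2^{L^c}$ actions.*

*Proof.* Take a deterministic machine that, on input $1^r$, runs a binary counter in $r$ cells and then accepts. It visits $2^{\Omega(r)}$ configurations. Regard its nonhalting states as universal.

System (2) has a solution, and every solution is positive on all the visited configurations. Lemmas 2, 1 and 7, with $\beta=1$, turn the system into an election with $L=\operatorname{poly}(r)$.

By Lemma 6, the value of this election is at least $1/2$. By the same lemma, a strategy that guarantees $1/2$ with $s$ actions yields a solution of (2) with support at most $s$. Hence $s\ge2^{\Omega(r)}$. ∎

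**Theorem 11.** *For SSP preferences, estimating the value of RC-A to additive error $2^{-L}$ is EXP-hard. For every fixed $\gamma>0$, estimating it to additive error $L^{-\gamma}$ is NP-hard.*

*Proof.* Take a language in EXP. Lemmas 4, 1, 7 and 6 give an election with value at least $1/2$ for nonmembers, and at most $1/2-2^{-\operatorname{poly}(\nu)}$ for members. After polynomial padding, $2^{-L}$ is less than half of this gap.

For the second claim, realize the game of Lemma 5 and pad until $L^{-\gamma}\le\eta/8$. Given an estimate $\tilde v$, rounding $(\tilde v-1/2)/\eta$ to the nearest integer gives the size of the maximum cut. Computing that size is NP-hard. ∎

### 4.3 Algorithms

The next theorem matches Theorem 9 up to a constant factor in the exponent. It rests on an observation from [1]: only the outermost running parties of an interval matter.

**Theorem 12.** *For SSP preferences and any target $\varphi$, the value and optimal strategies of RC-A can be computed in time $L^{O(q)}$.*

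*Proof.* Suppose a running party lies between two running parties of its own interval. Removing it sends its voters to its two running neighbors, which belong to the same camp. So the coalition's total depends only on the leftmost and rightmost running party of each interval.

A chair may therefore discard all but her two outermost additions in each interval, without changing the outcome against any action. Each camp has at most $q+1$ intervals. This leaves at most $(m+1)^{2q+2}$ actions per chair, and linear programming solves the resulting matrix game. ∎

The hardness disappears when the objective is linear in the number of seats.

**Theorem 13.** *For SSP preferences, suppose the payoff in RC-A is the coalition's expected seat share. Then the value and optimal strategies can be computed in polynomial time.*

*Proof.* Each chair determines the running parties of one camp. List these parties from left to right, between two sentinels that all voters rank last.

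The feasible lists are the source–sink paths of an acyclic graph of polynomial size. A node $(p,p',t)$ records two consecutive members of the list and the number $t$ of changes made up to $p'$. Arcs lead from $(p,p',t)$ to nodes $(p',p'',t')$. They exist when the step is permitted, the count is updated correctly, and the budget is respected.

A strategy induces a unit flow in this graph. Conversely, any unit flow decomposes into paths in polynomial time.

Let $\alpha_{v,p}$ be the probability that $p$ is voter $v$'s favorite among the running parties of its camp. For consecutive members $p,p',p''$, her favorite is $p'$ exactly when she prefers it to both $p$ and $p''$. Hence $\alpha_{v,p}$ is linear in the flow of that camp.

The chairs randomize independently, so the expected number of coalition votes is
$$\sum_v\sum_{p\in C}\alpha_{v,p}\Big(1-\sum_{o\notin C:\ o\succ_v p}\alpha_{v,o}\Big).$$
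This expression is affine in each of the two flows. Dualizing the inner minimization turns the max–min problem into a linear program of polynomial size. The opposition's strategy is found symmetrically. ∎

## 5 Control by Deleting Parties

Deleting requires a different embedding. Each deletion at the boundary between the camps moves that boundary and brings an almost fixed gain. An extra segment offers exactly that gain for any leftover budget, so the fixed parts cancel.

### 5.1 Technical Proofs for SSP

**Lemma 14.** *Every score game is realized by an RC-D instance with $\varphi=1/2$ and $q=r+2$. Its extensive representation can be constructed in time polynomial in the size of the game.*

*Proof.* **Parties.** Both budgets are $k=(r+1)(d-1)$. Put $U=kd+1$. We use segments $i=0,\dots,r+1$, with coordinates measured from $5Ui$. Let $D_i=d-1$ for $i\le r$, and let $D_{r+1}=k$.

Segment $i$ has coalition parties at $-U-b$ and opposition parties at $U+da$, for indices $0\le a,b\le D_i$. Just beyond the outermost party of each camp, at distance at most $1/8$, place $k$ more parties of that camp. These also have index $D_i$. No chair can remove a camp from a segment.

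**Voters.** For $i\le r$, the map $(a,b)\mapsto da-b$ is a bijection onto the integers in $[-D_i,dD_i]$. Define
$$h_i(da-b)=K(da-b)+\bar g_i(a,b)\quad(i\le r),\qquad h_{r+1}(e)=Ke.$$
For each integer $e$ with $-D_i<e\le dD_i$, place $h_i(e)-h_i(e-1)$ voters at $e/2-1/4$ in segment $i$. These numbers are nonnegative by (3), and all the positions lie in $(-U,U)$.

The midpoint of any two parties is within $1/8$ of a multiple of $1/2$. So no voter lies at a midpoint, and preferences are strict.

**Actions.** Let $a_i$ and $b_i$ be the indices of the innermost surviving opposition and coalition parties in segment $i$. The coalition's chair determines the $a_i$, and the opposition's chair determines the $b_i$. The budgets give $\sum_ia_i\le k$ and $\sum_ib_i\le k$.

Call an action regular if its sum equals $k$, and label it by its first $r+1$ indices. Every label occurs, because the last segment can absorb the remaining budget.

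**Outcomes.** In segment $i$, the coalition gets exactly the voters with $e\le da_i-b_i$. There are $h_i(da_i-b_i)-h_i(-D_i)$ of them. The coalition's total is therefore
$$\Theta+\sum_{i=0}^r\bar g_i(a_i,b_i)-Kd\Big(k-\sum_{i=0}^{r+1}a_i\Big)+K\Big(k-\sum_{i=0}^{r+1}b_i\Big)$$
for an integer constant $\Theta$.

Voters to the left of all parties always vote for the coalition, and voters to the right always vote for the opposition. We can thus balance the electorate as in Lemma 7, making the constant equal to $n/2$.

For regular actions the last two terms vanish, which gives property 2. If exactly one action is irregular, these terms cost its camp at least $K$ votes. By (3), that camp loses, which gives property 3. ∎

### 5.2 Lower Bounds and Algorithms

**Theorem 15.** *For SSP preferences, Theorems 8–13 hold with RC-D in place of RC-A.*

*Proof.* For the lower bounds, replace Lemma 7 by Lemma 14. It uses $r+2\le2(r+1)$ coalition-intervals and permits the same padding.

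For Theorem 12, a chair may restore every deleted party that lies between two surviving parties of its interval. This changes no outcome. She then deletes only a prefix and a suffix of each interval, so she again has at most $(m+1)^{2q+2}$ actions.

The proof of Theorem 13 applies unchanged, since each chair still determines the running parties of exactly one camp. ∎

## 6 Conclusion and Future Work

Under plurality on a line, coalition control is easy for one chair. It stays easy for two chairs who care about expected seats. When the two compete for a majority, deciding who is favored is EXP-complete, and the number of coalition-intervals determines the exponent up to a constant factor.

**Constant Error.** Theorem 11 rules out an algorithm running in time polynomial in $L$ and $1/\varepsilon$, unless P = NP. Can the value be estimated in polynomial time for each fixed error $\varepsilon$?

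**Smooth Electorates.** Our reductions place voters carefully around the midpoints between parties. It would be interesting to know whether hardness persists when voters are spread uniformly.

**Beyond Control.** Lemmas 1 and 3 concern any collection of simultaneous contests decided by total score, provided the score tables can be chosen freely. Does the same hardness hold for weighted-majority Colonel Blotto, where each contest simply goes to the larger allocation?
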